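# Storage capacity of sequence processing neural networks for arbitrary initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The macroscopic state equations of the sequential associative memory, with $p\simeq\alpha N$ random binary patterns and synchronous updates, describe randomly prepared initial states. We ask how far they can be violated by an initial state chosen with full knowledge of the patterns. We prove an entropy inequality that holds for all trajectories at once as $N\to\infty$. Once the contribution of $O(\sqrt N)$ patterns is set aside as signal, the deviation of the crosstalk noise from a Gaussian and the error in its covariance recursion, both measured by relative entropy, add up to at most $\log 2$ over any fixed number of steps. From this we derive a strong converse to the storage capacity at every temperature $0\le T<\infty$. Let $m_\infty$ be the stationary overlap predicted by the macroscopic equations. For every $\varepsilon>0$ and every sufficiently large fixed $k$, with probability exponentially close to one, no initial state gives a sequence overlap above $m_\infty+\varepsilon$ in more than $\varepsilon k$ of the first $k$ steps. A stored pattern attains this bound. Thus the predicted capacity, about $0.269$ at $T=0$, is the exact threshold for the existence of a cue that sustains recall, when $N\to\infty$ is taken before the number of steps.

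## I. Introduction

Dynamical theories of associative memory follow a typical initial state with a prescribed overlap. The network has $2^N$ states, however, and a few of them may behave quite differently. The autoassociative model illustrates this. Its predicted capacity is about $0.138$ [1], but the mean number of fixed points correlated with a stored pattern remains exponentially large above that value [2]. Its crosstalk noise also ceases to be Gaussian when retrieval fails [3]. The classical rigorous bounds that cover all states [4,5] do not reach the predicted capacity.

The sequential model is simpler. Amari treated it at zero temperature by assuming Gaussian crosstalk noise [6]. Düring, Coolen and Sherrington solved it by the path-integral method and obtained the capacity $0.269$ [7]. Kawamura and Okada reduced that solution to a recursion for two order parameters, and found that the noise stays Gaussian even when retrieval fails [8]. Later work treats higher-order couplings, both for error-free recall [9] and by path integrals [10]. The path-integral derivations assume one condensed pattern at each time, and an initial state independent of the uncondensed patterns.

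The finding of [8] raises a question. Is the noise Gaussian because the initial state is random, or is it nearly Gaussian along *every* trajectory? A cue built from all the patterns might excite several parts of the sequence, freeze part of the network, or distort the noise so as to sustain recall above the capacity. The question also concerns ordinary operation, because the state reached after a lap of the cycle depends on all the patterns.

In this paper we show that the choice of the initial state is worth at most one bit per neuron, and that this allowance is spent only once. Theorem 1 attaches a relative entropy to each of the two ingredients of the theory, the Gaussian law and the covariance recursion. Their sum is at most $\log2$, whatever the fixed length of the trajectory. Theorem 2 deduces that, over a long fixed window, no cue does better than a stored pattern, apart from an arbitrarily small error and fraction of the steps. No assumption on the number of condensed patterns is needed. To our knowledge, neither statement has been obtained before, even heuristically.

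Several of our tools have precedents. Relative entropies appear as rate functions for networks with independent Gaussian couplings [11,12]. Entropy inequalities valid for all configurations were used by Backhausz and Szegedy to prove that eigenvectors of random regular graphs are Gaussian [13]. Conditioning on a random sample of variables is the idea of the pinning lemma [14,15], and the Appendix uses total positivity [16].

Section II defines the model. Section III recalls the macroscopic equations and gives two properties of them. Section IV proves the entropy inequality, and Section V turns it into a one-step recursion. Section VI determines the capacity.

## II. Sequence Processing Neural Network

The network has $N$ neurons and stores patterns $\xi^\mu\in\{\pm1\}^N$, $\mu\in\mathbb Z/p\mathbb Z$, with independent unbiased components. We assume $p/N\to\alpha\in(0,\infty)$. The couplings are $J_{ij}=N^{-1}\sum_\mu\xi_i^{\mu+1}\xi_j^\mu$, so the local field is

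$$h_i(t)=\sum_\mu\xi_i^{\mu+1}m^\mu(t)+\theta_i(t),\qquad m^\mu(t)=\frac1N\sum_j\xi_j^\mu\sigma_j(t).\tag{1}$$

The thresholds are deterministic and satisfy $|\theta_i(t)|\le\theta_0$, with $\theta_0$ independent of $N$.

Fix a temperature $T=1/\beta\in[0,\infty)$. Let $\eta_i(t)$ be independent thermal noises with distribution function $\frac12(1+\tanh\beta x)$, and put $\eta_i(t)=0$ if $T=0$. A *trajectory* is any sequence of states in $\{\pm1\}^N$ with

$$\sigma_i(t+1)\,[h_i(t)+\eta_i(t)]\ge0\quad\text{for all }i,t.\tag{2}$$

This realizes the synchronous dynamics of [7,8], with ties broken arbitrarily. Our statements about all trajectories allow $\sigma(0)$ to depend on the patterns, and even on the future thermal noise.

## III. Macroscopic State Equations

Write $Dz$ for the standard Gaussian measure, and put

$$F_s(x)=\int Dz\,\tanh\beta(x+\sqrt s\,z),\tag{3}$$

with $\tanh\beta(\cdot)$ read as $\operatorname{sgn}(\cdot)$ at $T=0$. For zero thresholds and the cue $\sigma(0)=\xi^0$, the equations of [8] for the overlap and the noise variance are

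$$\bar m_{t+1}=F_{\bar s_t}(\bar m_t),\qquad \bar s_{t+1}=\alpha+\bar s_tF'_{\bar s_t}(\bar m_t)^2,\qquad(\bar m_0,\bar s_0)=(1,\alpha).\tag{4}$$

We replace the variance by the signal-to-noise ratio $y=a/\sqrt s$, where $a>0$ denotes the overlap. One step of (4) becomes the map

$$\Psi(a,y)=\left(F_s(a),\ \frac{F_s(a)}{\sqrt{\alpha+sF_s'(a)^2}}\right),\qquad s=a^2/y^2 .\tag{5}$$

Pairs are ordered coordinatewise. The following two lemmas are proved in the Appendix.

**Lemma 1.** *Both components of $\Psi$ are nondecreasing in $a>0$ and in $y>0$.*

Since $\Psi(1,\alpha^{-1/2})\le(1,\alpha^{-1/2})$, the overlap $\bar m_t$ decreases to a limit $m_\infty=m_\infty(\alpha,T)$. If $m_\infty>0$, the orbit converges to a stationary solution of (4), because $\bar s_t\le\alpha+1$. Every stationary solution with positive overlap lies below $(1,\alpha^{-1/2})$, so $m_\infty$ is the largest stationary overlap. It is nonincreasing in $\alpha$, as $\Psi$ is.

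The predicted capacity is $\alpha_c(T)=\sup\{\alpha:m_\infty>0\}$, taken to be zero if the set is empty. Numerically, $\alpha_c(0)\approx0.269$ and $\alpha_c(0.2)\approx0.246$ [7,8].

We also need the effect of an extra field $c$ on a neuron. For $a,s>0$ define

$$m_*(c)=\tfrac12[F_s(c+a)-F_s(c-a)],\qquad\sigma_*(c)=\tfrac12[F_s(c+a)+F_s(c-a)],\tag{6}$$

together with the response $U_*=\sigma_*'$ and the variance $v_*=1-\sigma_*^2$.

**Lemma 2.** *For every real $c$, the ratio $w(c)=m_*(c)/F_s(a)$ satisfies*

$$0\le w(c)\le1,\qquad U_*(c)\ge w(c)F_s'(a),\qquad v_*(c)\ge w(c)^2 .\tag{7}$$

An extra field therefore reduces the signal by at least as large a factor as either source of noise.

## IV. Entropy of the Crosstalk Noise

### A. Macroscopic description of a trajectory

Fix a number of steps $k$ and an exponent $\gamma\ge0$. Let $\Xi=(\xi_i^\mu)$ be the $N\times p$ pattern matrix. By the operator norm bound for sub-Gaussian matrices [17, Theorem 4.4.5] and Chernoff's inequality, there are constants $K,K'$ such that the event

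$$\Omega_N=\Big\{\|\Xi\|\le K\sqrt N,\ \ \sum_i\sum_{t<k}|\eta_i(t)|\le K'N\Big\}$$

fails with probability at most $e^{-(\gamma+1)N}$ for large $N$. The constant $K$ depends only on $\alpha$ and $\gamma$. On $\Omega_N$, every state satisfies $\sum_\mu m^\mu(t)^2\le K^2$.

Consider any sequence of states $\sigma(0),\dots,\sigma(k-1)$. We regard $\sigma_i,h_i,\theta_i,\eta_i$ and $Y_\mu=(m^\mu(t))_{t<k}$ as vectors in $\mathbb R^k$.

Let $A_0$ consist of $0,\dots,k$ and all $\mu$ with $|Y_\mu|>N^{-1/8}$. It has $O(N^{1/4})$ elements. Let $A$ be the set of indices within cyclic distance $r$ of $A_0$. Here $r\in[1,N^{1/4}]$ is the first integer minimizing the sum of $|Y_\mu|^2$ over indices at distance $r$ or $r+1$. Then

$$|A|=O(N^{1/2}),\qquad \max_{\mu\notin A}|Y_{\mu-1}|\le N^{-1/8},\qquad\sum_{\mu\in\partial A}\big(|Y_{\mu-1}|^2+|Y_\mu|^2\big)=O(N^{-1/4}),\tag{8}$$

where $\mu\in\partial A$ means that exactly one of $\mu-1,\mu$ belongs to $A$.

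Put $\xi_i=(\xi_i^0,\dots,\xi_i^k)$ and $\Theta_{t\mu}=m^{\mu-1}(t)$ for $0\le\mu\le k$. The local field splits as

$$h_i=\Theta\xi_i+g_i+z_i,\qquad g_i=\theta_i+\!\!\sum_{\mu\in A\setminus\{0,\dots,k\}}\!\!\xi_i^\mu Y_{\mu-1},\qquad z_i=\sum_{\mu\notin A}\xi_i^\mu Y_{\mu-1}.\tag{9}$$

The vector $z_i$ is the crosstalk noise, and $g_i$ collects the thresholds and any other condensed patterns. The *profile* of the sequence is the triple $(\nu,M,\Theta)$, where $\nu$ is the empirical law of $(\sigma_i,g_i,\xi_i,\eta_i,z_i)$ and

$$M=\sum_{\mu\notin A}Y_{\mu-1}Y_{\mu-1}^\top .\tag{10}$$

With $+$ denoting the pseudoinverse, we define

$$C=E_\nu[\sigma\sigma^\top],\qquad B=E_\nu[\sigma z^\top],\qquad D=M-BM^+B^\top .\tag{11}$$

On $\Omega_N$, the second moments of $g,z$ and the first moment of $\eta$ are bounded. The profiles therefore lie in a fixed compact set for the weak topology, on which $C$ and $B$ are continuous.

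We call a point of this set **$\gamma$-attainable** if each of its neighborhoods $\mathcal U$ satisfies

$$\limsup_{N\to\infty}\frac1N\log\operatorname{Prob}[\Omega_N\text{ holds and some trajectory has its profile in }\mathcal U]\ge-\gamma .$$

Suppose a closed set contains no such point. By compactness, the probability that some trajectory has its profile in that set is at most $e^{-(\gamma+\delta)N}$ for some $\delta>0$ and all large $N$.

An attainable profile is a limit of actual profiles. At finite $N$ we have $B=\sum_{\mu\notin A}Y_\mu Y_{\mu-1}^\top$, and (8) gives $\sum_{\mu\notin A}Y_\mu Y_\mu^\top=M+o(1)$. Together with the bound on $\|\Xi\|$, this yields

$$\begin{pmatrix}M&B\\B^\top&M\end{pmatrix}\succeq0,\qquad M\preceq K^2C,\qquad E_\nu[zz^\top]\preceq K^2M,\qquad\sum_\mu\Theta_{t\mu}^2\le K^2 .\tag{12}$$

In particular, $0\preceq D\preceq M$, and the range of $B^\top$ lies in that of $M$. With $h=\Theta\xi+g+z$, we also have

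$$\sigma(t+1)[h(t)+\eta(t)]\ge0\quad\nu\text{-a.s. for }t\le k-2,\qquad a_t:=\Theta_{t,t+1}=E_\nu[\xi^t\sigma(t)].\tag{13}$$

The number $a_t$ is the sequence overlap.

### B. Entropy inequality

Let $\nu'$ be the marginal of $\nu$ on $(g,\xi,\eta,z)$. Let $Q$ be the law under which these four variables are independent, $g$ has its law under $\nu$, $\xi$ is uniform, $\eta$ has the thermal law, and $z\sim\mathcal N(0,M)$. We write $\mathrm{KL}$ for relative entropy and $H$ for Shannon entropy.

**Theorem 1.** *For every $k$, every $\gamma$-attainable profile satisfies*

$$\mathrm{KL}(\nu'\|Q)+\alpha\,\mathrm{KL}\big(\mathcal N(0,D/\alpha)\,\|\,\mathcal N(0,C)\big)\ \le\ H_\nu\big(\sigma(0)\mid g,\xi,\eta,z\big)+\gamma\ \le\ \log2+\gamma .\tag{14}$$

The first term tests the Gaussian assumption. The second tests the identity $D=\alpha C$. For Gaussian noise and a single condensed pattern, integration by parts turns this identity into the recursion of [8],

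$$M_{tt'}=\alpha C_{tt'}+U(t)U(t')M_{t-1,t'-1},\qquad U(t)=F'_{M_{t-1,t-1}}(a_{t-1}).$$

*Proof.* Fix the profile and a small neighborhood $\mathcal U$. In this proof, $o(1)$ tends to zero when first $N\to\infty$ and then $\mathcal U$ shrinks to the profile.

We use the Donsker–Varadhan formula [18] in the following form. Let $\lambda$ be a law of $(u,v)$, and let $q(dv|u)$ be a kernel that depends on $u$ only through a finite-valued coordinate. Then $\mathrm{KL}(\lambda\|\lambda_u\otimes q)$ is the supremum of $E_\lambda f$ over bounded Lipschitz $f$ with

$$\int e^{f(u,v)}q(dv|u)=1\quad\text{for all }u .$$

The normalization is obtained by subtracting $\log\int e^f dq$ from an ordinary test function and applying Jensen's inequality. Below, an infinite exponent is to be read as an arbitrarily large one.

Choose the $k$ states uniformly at random, independently of everything else. A union bound over sequences of states costs a factor $2^{Nk}$. We also prescribe $A$ and the values $(Y_{\mu-1})_{\mu\in A}$, which costs $e^{o(N)}$ by (8), and we compute $g_i$ from the prescribed values. Let $\mathcal E$ be the event that $\Omega_N$ holds, the prescriptions are correct, and the profile lies in $\mathcal U$. We bound its probability by revealing the randomness in three stages.

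*Stage 1: the states, the thermal noise, and the patterns in $A$.* The triples $(\sigma_i,\xi_i,\eta_i)$ are i.i.d. and independent of $(g_i)_i$. By Chernoff's inequality with a normalized test function, the empirical law of $(\sigma_i,g_i,\xi_i,\eta_i)$ is close to its target with probability at most $e^{-N(I_1-o(1))}$. Here $I_1$ is the relative entropy of $\nu_{\sigma,g,\xi,\eta}$ with respect to the product of $\nu_g$, the uniform laws of $\sigma,\xi$, and the thermal law.

*Stage 2: the sums of the other patterns over each type.* Call $\sigma_i\in\{\pm1\}^k$ the *type* of neuron $i$, and let $N_\tau$ count the neurons of type $\tau$. For every $\mu\notin A$ and every type, we reveal $\sum_{i:\sigma_i=\tau}\xi_i^\mu$. This determines all the $Y_\mu$.

Put $\pi_\tau=\nu(\sigma=\tau)$ and $\mathcal S=\{\tau:\pi_\tau>0\}$. For $\tau\in\mathcal S$ define

$$\bar z_\tau=E_\nu[z\mid\sigma=\tau],\qquad x_{\mu\tau}=(NN_\tau)^{-1/2}\sum_{i:\sigma_i=\tau}\xi_i^\mu\quad(\mu\notin A),$$

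and set $x_\mu=0$ for $\mu\in A$. Let $V$ be the matrix with columns $\sqrt{\pi_\tau}\,\tau$, and let $Z$ be the matrix with rows $\sqrt{\pi_\tau}\,\bar z_\tau^\top$. Then $VV^\top=C$ and $VZ=B$.

On $\mathcal E$, the bound on $\|\Xi\|$ gives $\sum_\mu x_{\mu\tau}^2\le K^2$. The same bound controls the types outside $\mathcal S$, so $\sum_{\mu\notin A}|Y_\mu-Vx_\mu|^2=o(1)$. Hence (8) gives, up to $o(1)$ and with all sums over $\mu\notin A$,

$$\sum x_\mu(Vx_{\mu-1})^\top=Z,\qquad\sum Vx_\mu(Vx_\mu)^\top=\sum Vx_{\mu-1}(Vx_{\mu-1})^\top=M .\tag{15}$$

Let $\varphi$ be the density under which the $x_\mu$, $\mu\notin A$, are independent $\mathcal N(0,I/N)$ vectors. We compare it with an autoregressive density. For $\delta>0$ put

$$\Delta=D/\alpha+\delta C,\qquad\Lambda=I-V^\top(C^+-\Delta^+)V,\qquad e_\mu=x_\mu-ZM^+Vx_{\mu-1}.$$

By (12), $\Delta$ and $C$ have the same range. Since $V^\top C^+V$ is the orthogonal projection onto $(\ker V)^\perp$, the matrix $\Lambda$ is positive definite. Its determinant is $\det C/\det\Delta$, computed on the common range.

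The complement of $A$ is a union of arcs of the cycle, so the map $x\mapsto e$ is triangular with unit diagonal. This is where the shift in the couplings is essential. Let $\psi$ be the density of $x$ under which the $e_\mu$ are independent $\mathcal N(0,\Lambda^{-1}/N)$ vectors.

By (15), up to $o(1)$,

$$\sum(|x_\mu|^2-|e_\mu|^2)=\operatorname{tr}ZM^+Z^\top,\qquad\sum Ve_\mu(Ve_\mu)^\top=D .$$

Let $\lambda_l$ be the eigenvalues of $D/\alpha$ relative to $C$ on the range of $C$. It follows that

$$\frac1N\log\frac{\psi(x)}{\varphi(x)}=\frac12\operatorname{tr}ZM^+Z^\top+\frac\alpha2\sum_l\Big[\lambda_l-\frac{\lambda_l}{\lambda_l+\delta}-\log(\lambda_l+\delta)\Big]+o(1).\tag{16}$$

To return to binary patterns, note that a sum of $n$ independent signs equals $j$ with probability at most

$$\sqrt{\frac2{\pi n}}\exp\Big(-\frac{j^2}{2n}+\frac{2j^2}{n^2}\log2n\Big).$$

This follows from Stirling's formula for $|j|\le n/2$ and from Hoeffding's inequality otherwise. Thus a lattice point $x$ of bounded norm has probability at most $e^{O(\log N)}\varphi(x)$ times the volume of its lattice cell. The cell has diameter $O(N^{-1/2})$, so $\log\psi$ varies on it by $O(\sqrt N)$.

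Now use (16) and $\int\psi=1$, and let $\delta\downarrow0$. The conditional probability that $x$ obeys the norm bound and (15) is at most $e^{-N(I_2-o(1))}$, where

$$I_2=\tfrac12\operatorname{tr}ZM^+Z^\top+\alpha\,\mathrm{KL}\big(\mathcal N(0,D/\alpha)\|\mathcal N(0,C)\big).$$

*Stage 3: the remaining entries.* Put

$$I_3=\mathrm{KL}\big(\nu\,\|\,\nu_{\sigma,g,\xi,\eta}\otimes\mathcal N(\bar z_\sigma,M)\big).$$

Take a normalized test function $f$ for $I_3$, equal to zero on types outside $\mathcal S$. Reveal the neurons one at a time in an independent, uniformly random order. Let $f_j$ be the value of $f$ at the $j$th neuron.

Fix $\delta>0$, and call step $j$ *regular* if $E[e^{f_j}\mid\text{past}]\le e^\delta$. Regularity is determined by the past, which includes the order. Therefore, conditionally on the first two stages,

$$E\exp\sum_{j\text{ regular}}(f_j-\delta)\le1 .$$

Suppose that the current neuron has type $\tau\in\mathcal S$. Given the past, its entries $\xi_i^\mu$, $\mu\notin A$, are independent. Their means $b_\mu$ are the averages of $\xi^\mu$ over the unrevealed neurons of that type. So $z_i$ is a sum of independent vectors. Its mean is the average of $z$ over those neurons, and its covariance is

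$$\sum_{\mu\notin A}(1-b_\mu^2)Y_{\mu-1}Y_{\mu-1}^\top .$$

Fix a realization in $\mathcal E$ and a step $j\le(1-\delta)N$. Apply Chebyshev's inequality for sampling without replacement. With probability $1-o(1)$ over the order, each type $\tau\in\mathcal S$ has at least $\delta\pi_\tau N/2$ unrevealed neurons, and their average of $z$ is $\bar z_\tau+o(1)$.

In that case $\sum_\mu b_\mu^2\le2K^2/(\delta\pi_\tau)$. By (8), the covariance is $M+o(1)$ and the summands are uniformly small. Lindeberg's central limit theorem gives $E[e^{f_j}\mid\text{past}]=1+o(1)$, so the step is regular.

By Markov's inequality, with probability at least $1/2$ over the order, at most $3\delta N$ steps are irregular. The conditional probability of $\mathcal E$ is consequently at most

$$2\exp\{-N[E_\nu f-\delta-3\delta\|f\|_\infty-o(1)]\}.$$

Letting $\delta\downarrow0$ and optimizing $f$ gives the exponent $I_3$.

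*Combining the stages.* Attainability now implies $I_1+I_2+I_3\le k\log2+\gamma$. By (12), each $\bar z_\tau$ lies in the range of $M$. Recentering the Gaussian in $I_3$ at zero therefore adds

$$\tfrac12\sum_\tau\pi_\tau\bar z_\tau^\top M^+\bar z_\tau=\tfrac12\operatorname{tr}ZM^+Z^\top .$$

The chain rule gives

$$I_1+I_3+\tfrac12\operatorname{tr}ZM^+Z^\top=\mathrm{KL}(\nu'\|Q)+k\log2-H_\nu(\sigma\mid g,\xi,\eta,z).$$

This proves (14) with $H_\nu(\sigma\mid g,\xi,\eta,z)$ on the right.

Both relative entropies in (14) are thus finite. Hence $M_{tt}\ge D_{tt}>0$, and $h(t)+\eta(t)\ne0$ almost surely under $Q$ and under $\nu$. By (13), the variables $(g,\xi,\eta,z)$ determine $\sigma(1),\dots,\sigma(k-1)$. Only the entropy of $\sigma(0)$ remains. ∎

## V. Statistical Neurodynamics

A bounded relative entropy still allows a field that persists for all $k$ steps, so (4) need not hold. We isolate such fields by conditioning on a few sampled times, and then control them by Lemma 2.

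### A. Sampled times

Fix $\gamma$ and put $L=\log2+\gamma$. Take one $\gamma$-attainable profile for each $k$ in an infinite set. In this section, $o(1)$ refers to $k\to\infty$.

Data processing in (14) gives, for every event $G$ determined by $(g,\xi,\eta,z)$ and every $u\in\mathbb R^k$,

$$\nu(G)\le\frac{L+\log2}{\log(1/Q(G))},\qquad u^\top Du\ge c_0\,u^\top Cu,\tag{17}$$

with $c_0=c_0(\alpha,\gamma)>0$. In particular, $M_{tt}\ge c_0$. For any function $f$ of $(g,\xi,\eta)$, we therefore have

$$Q(|f+z(t)|\le\delta)\le\delta/\sqrt{c_0}.\tag{18}$$

Let $n=\lfloor k^{1/8}\rfloor$. A *sample* consists of times $t_1,\dots,t_n\in\{0,\dots,k-1\}$ and an index $j\le n$, all independent and uniform. Its *successor* is obtained by adding one, modulo $k$, to every $t_l$. This operation preserves the law of the sample.

Put $t=t_j$. For a positive semidefinite matrix $P$, define the conditional variance

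$$\operatorname{cv}(P)=\min\{u^\top Pu:\ u_t=1,\ \operatorname{supp}u\subset\{t_1,\dots,t_j\}\}.$$

The *order parameters* of the sample are $|a_t|$ and $s=\operatorname{cv}(M)\le K^2$.

When the sampled times are distinct, call $(\xi^{t_l+1},z(t_l),\eta(t_l))$ the $l$th *block*. Let $\mathcal F$ be generated by $g$, the bits $\xi^\mu$ belonging to none of the $n$ blocks, and the blocks with $l<j$. Three errors are associated with the sample.

1. The cross terms $\chi=\sum_{l\ne l'}|\Theta_{t_l,t_{l'}+1}|$. By (12) and Cauchy–Schwarz, $n\chi$ has mean at most $Kn^3/\sqrt k=o(1)$.

2. The relative entropy $\kappa$ of the conditional law of block $j$ given $\mathcal F$, under $\nu$ with respect to $Q$, averaged under $\nu$. By the chain rule, its sum over $j$ is at most $L$.

3. The difference $\kappa'=|\operatorname{cv}(D)-\alpha\operatorname{cv}(C)|$. Put $x_j=\operatorname{cv}(D)/(\alpha\operatorname{cv}(C))$, with $x_j=1$ if both vanish; by (12) and (17) they vanish together. The chain rule for the two Gaussians in (14) gives $\sum_j(x_j-1-\log x_j)\le2L/\alpha$. Also $\operatorname{cv}(C)\le1$.

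Thus $n\chi$, $\kappa$ and $\kappa'$ tend to zero in probability. We can choose $\delta_k\to0$ so that, with probability tending to one, the sample is *good*: its times are distinct and differ from $k-1$, and $n\chi,\kappa,\kappa'\le\delta_k$.

### B. One-step inequality

**Lemma 3.** *For each $k$, take a good sample with a good successor. Suppose that their order parameters converge to $(a,s)$ and $(a',s')$, respectively. Then:*

*(i) $s'\ge\alpha a'^2$;*

*(ii) $a=0$ implies $a'=0$;*

*(iii) if $a,s,a'>0$, then $(a',a'/\sqrt{s'})\le\Psi(a,a/\sqrt s)$.*

*Proof.* Write $s_k,s_k'$ for the two conditional variances before taking the limit. Remove the cross terms by setting

$$\hat h_l=h(t_l)-\sum_{l'\ne l}\Theta_{t_l,t_{l'}+1}\,\xi^{t_{l'}+1},\qquad\hat\sigma_l=\operatorname{sgn}(\hat h_l+\eta(t_l)).$$

On the event $G_l=\{|\hat h_l+\eta(t_l)|>\chi\}$ we have $\sigma(t_l+1)=\hat\sigma_l$. By (17) and (18), all the $G_l$ hold with $\nu$-probability $1-o(1)$. For $l<j$, both $G_l$ and $\hat\sigma_l$ are $\mathcal F$-measurable.

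Gaussian regression of $z(t)$ on $z(t_1),\dots,z(t_{j-1})$ under $Q$ gives

$$\hat h_j=a_t\xi^{t+1}+c+\sqrt{s_k}\,\zeta .$$

Here $c$ is $\mathcal F$-measurable. If $s_k>0$, then $\zeta=x\cdot z$ for a vector with $x^\top Mx=1$, and under $Q$ it is independent of $\mathcal F$. If $s_k=0$, we put $\zeta=0$.

Let $\tilde\nu$ agree with $\nu$ on $\mathcal F$ and give block $j$ its conditional law under $Q$. Write $\tilde E$ for its expectation. On $\mathcal F$ and block $j$ together, $\mathrm{KL}(\nu\|\tilde\nu)=\kappa$. The total variation distance is therefore $o(1)$ by Pinsker's inequality, and (13) yields

$$a_{t+1}=\tilde E[\xi^{t+1}\hat\sigma_j]+o(1).\tag{19}$$

Suppose $a=0$. By (17) and (18), deleting $a_t\xi^{t+1}$ from $\hat h_j$ changes $\hat\sigma_j$ with probability $o(1)$, under $\nu$ and hence under $\tilde\nu$. The resulting sign is independent of $\xi^{t+1}$ under $\tilde\nu$. This proves (ii).

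Next, let $u$ attain the minimum defining $s_k'$. Then

$$s_k'=u^\top Du+u^\top BM^+B^\top u .\tag{20}$$

We bound the two terms separately.

*The first term.* Since the successor is good,

$$u^\top Du\ge\alpha\min_WE_\nu(\sigma(t+1)-W)^2-o(1),$$

where $W$ ranges over linear combinations of $\sigma(t_l+1)$, $l<j$. Clipping $W$ to $[-1,1]$ can only decrease the square. After clipping, we may replace each $\sigma(t_l+1)$, $l\le j$, by $\hat\sigma_l$, and then $\nu$ by $\tilde\nu$. The error is $o(1)$ uniformly in $W$. The resulting predictor is $\mathcal F$-measurable, so

$$u^\top Du\ge\alpha\,\tilde E\big[\operatorname{Var}_{\tilde\nu}(\hat\sigma_j\mid\mathcal F)\big]-o(1).\tag{21}$$

The conditional variance is at least $\tilde E[\xi^{t+1}\hat\sigma_j\mid\mathcal F]^2$. Together with (19), this proves (i).

*The second term.* Assume now that $a,s,a'>0$. By Cauchy–Schwarz,

$$u^\top BM^+B^\top u\ge(u^\top Bx)^2=\big(E_\nu[(\sigma(t+1)-W)\zeta]\big)^2,$$

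where $W=\sigma(t+1)-u\cdot\sigma$. By (17), $u^\top Cu\le K^2/c_0$. Hence $\|W\|_{L^2(\nu)}$ is bounded, even if the coefficients of $u$ are large.

The Donsker–Varadhan inequality relative to $\tilde\nu$ gives

$$E_\nu\big[E_\nu(\zeta\mid\mathcal F)^2\big]\le2\kappa,\qquad E_\nu[\zeta^21_{|\zeta|>R}]\le4\kappa+4\log\int Dz\,\exp\big(\tfrac14z^21_{|z|>R}\big).$$

Let $G=\bigcap_{l<j}G_l$. Since $W1_G$ is $\mathcal F$-measurable, the first bound gives $E_\nu[W1_G\zeta]=o(1)$. The second bound gives $E_\nu[\zeta^21_{G^c}]=o(1)$, and so $E_\nu[W1_{G^c}\zeta]=o(1)$. It also allows us to truncate $\zeta$ and pass to $\tilde\nu$ in $E_\nu[\sigma(t+1)\zeta]$. Therefore

$$u^\top BM^+B^\top u\ge\big(\tilde E[\hat\sigma_j\zeta]\big)^2-o(1).\tag{22}$$

We may assume $a_t>0$, since otherwise we replace $\xi^{t+1}$ by its negative. Use the functions (6) with parameters $a_t,s_k$. After Gaussian integration by parts, (19)–(22) become

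$$|a_{t+1}|=E_\nu m_*(c)+o(1),\qquad s_k'\ge\alpha E_\nu v_*(c)+s_k\big(E_\nu U_*(c)\big)^2-o(1).$$

Along a subsequence, $E_\nu w(c)$ converges to some $\bar w\in[0,1]$. Lemma 2 and Jensen's inequality give

$$a'=\bar wF_s(a),\qquad s'\ge\bar w^2\,[\alpha+sF_s'(a)^2].$$

Here $\bar w>0$ because $a'>0$. It cancels in $a'/\sqrt{s'}$, which proves (iii). ∎

## VI. Retrieval Process

We can now compare every trajectory with the macroscopic orbit (4).

**Theorem 2.** *Let $\alpha>0$, $0\le T<\infty$ and $\varepsilon,\gamma>0$. There is $k_0$ such that, for each $k\ge k_0$ and all sufficiently large $N$, the following holds with probability at least $1-e^{-\gamma N}$. For every trajectory and every phase $\mu$,*

$$\#\{0\le t<k:\ |m^{\mu+t}(t)|>m_\infty(\alpha,T)+\varepsilon\}\le\varepsilon k .\tag{23}$$

*The probability bound is uniform over deterministic thresholds with $|\theta_i(t)|\le\theta_0$.*

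*Proof.* By cyclic symmetry and a union bound, it suffices to treat $\mu=0$ with $\gamma+1$ in place of $\gamma$. The thresholds may depend on $N$ and $k$ throughout, which gives the uniformity.

Suppose the assertion fails for infinitely many $k$. By the compactness statement of Section IV A, each such $k$ has a $(\gamma+1)$-attainable profile with $|a_t|\ge m_\infty+\varepsilon$ at $\varepsilon k$ or more times.

Choose $\ell$ with $\bar m_\ell<m_\infty+\varepsilon$. A random sample has $|a_t|\ge m_\infty+\varepsilon$ with probability at least $\varepsilon$. With probability tending to one, it and its $\ell+1$ predecessors are all good. For each large $k$, select a sample with both properties.

Along a subsequence, the order parameters of these $\ell+2$ samples converge. Call the limits $(a^{(i)},s^{(i)})$, $i=0,\dots,\ell+1$, in temporal order. Thus $a^{(\ell+1)}\ge m_\infty+\varepsilon$.

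By Lemma 3(ii), all the $a^{(i)}$ are positive. By Lemma 3(i), $s^{(i)}\ge\alpha(a^{(i)})^2>0$ for $i\ge1$. In particular,

$$\big(a^{(1)},\,a^{(1)}/\sqrt{s^{(1)}}\big)\le(1,\alpha^{-1/2}).$$

Applying Lemma 3(iii) and Lemma 1 for $\ell$ steps gives $a^{(\ell+1)}\le\bar m_\ell$, a contradiction. ∎

The bound is attained by a stored pattern. The next statement is the solution of [8]. We include a proof so that the determination of the capacity does not depend on the path-integral calculation.

**Proposition 3.** *If $\theta=0$ and $\sigma(0)=\xi^0$, then $m^t(t)\to\bar m_t$ in probability for each fixed $t$.*

*Proof.* Append to the profile the variable

$$\bar g_i=\sum_{\mu\in A\setminus\{0,\dots,k\}}\xi_i^\mu Y_\mu .$$

Theorem 1 holds with $(g,\bar g)$ in place of $g$, since we need only prescribe $(Y_\mu)_{\mu\in A}$ as well. At finite $N$,

$$E_\nu[\sigma(t)\bar g(t)]=\sum_{\mu\in A\setminus\{0,\dots,k\}}m^\mu(t)^2 .$$

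By compactness, it suffices to consider a $0$-attainable profile with $\sigma(0)=\xi^0$ almost surely. The conditional entropy in (14) then vanishes, so $\nu'=Q$ and $D=\alpha C$.

Suppose that $\sigma(t)$ has mean zero and depends only on $\xi^t,z(t-1),\eta(t-1)$. This is true for $t=0$, where it equals $\xi^0$. Then $\sigma(t)$ is uncorrelated with $\bar g(t)$ and with the other tracked pattern bits. Consequently, $\sum_{\mu\in A\setminus\{t\}}m^\mu(t)^2\to0$ along trajectories whose profiles converge to this one.

By (8) and (9), we obtain $h(t)=a_t\xi^{t+1}+z(t)$. Thus $\sigma(t+1)$ again has the supposed form, and

$$a_{t+1}=F_{M_{tt}}(a_t),\qquad B_{t+1,t'}=F'_{M_{tt}}(a_t)M_{tt'},\qquad B_{0,t'}=0 .$$

The identities $D_{tt}=\alpha$ now give (4) for $(a_t,M_{tt})$. ∎

Theorem 2 and Proposition 3 together determine the best possible recall.

**Corollary 4.** *Let $\theta=0$. For every $\varepsilon>0$ and every sufficiently large fixed $k$,*

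$$\operatorname{Prob}\left[\ \Big|\max_{\text{trajectories},\ \mu}\ \frac1k\sum_{t<k}|m^{\mu+t}(t)|-m_\infty(\alpha,T)\Big|\le\varepsilon\right]\longrightarrow1\qquad(N\to\infty).$$

*The value $m_\infty$ is positive for $\alpha<\alpha_c(T)$ and zero for $\alpha>\alpha_c(T)$.*

The uniformity in Theorem 2 has two further consequences.

First, the state at any time is an admissible initial state. With probability at least $1-e^{-\gamma N/2}$, (23) therefore holds in every window of length $k$ within the first $e^{\gamma N/2}$ steps. For $T=0$ and $\theta=0$, it holds in all windows, including those on every limit cycle. The correlations at lags $p,2p,\dots$, which are neglected in [8], thus cannot produce sustained recall above the capacity in later laps of these runs.

Second, let each neuron have a constant threshold taken from a fixed set of $q$ values. Choosing $\gamma>\log q$ allows a union bound over all $q^N$ assignments. Hence even thresholds of this kind tuned to the patterns cannot raise the capacity.

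## VII. Conclusions

We studied the sequential associative memory without assuming a random initial state. For all trajectories of any fixed length, the failure of the Gaussian law and that of the covariance recursion share a total allowance of $\log2$ as $N\to\infty$. Such an allowance can support a persistent field, but that field cannot improve the signal-to-noise ratio. The macroscopic orbit started from a stored pattern therefore bounds the long-run overlap of every trajectory, at zero and at finite temperature.

Our results have two limitations. The proof gives no explicit value of $k_0$ and does not locate the exceptional steps in (23). Also, the matching lower bound concerns an arbitrary fixed number of steps, so we make no claim about completing the whole cycle below the capacity.

## Appendix: Monotonicity of Gaussian Integrals

It suffices to prove Lemmas 1 and 2 for $T>0$. For fixed $s>0$, both $F_s$ and $F_s'$ converge to their zero-temperature values as $\beta\to\infty$.

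For bounded $f$, write $f_s(x)=\int Dz\,f(x+\sqrt s\,z)$. We use the following standard consequence of total positivity [16].

**Ratio principle.** *Suppose that $f,g$ are bounded and both even or both odd, that $g>0$ on $(0,\infty)$, and that $f/g$ is monotone there. Then $g_s>0$ on $(0,\infty)$, and $f_s/g_s$ is monotone there in the same direction.*

Indeed, $f_s(x)/g_s(x)$ is the mean of $f(v)/g(v)$ over $v>0$, with weight $g(v)e^{-v^2/2s}$ times $\cosh(xv/s)$ or $\sinh(xv/s)$. For $x'>x>0$, the ratio of the two weights increases with $v$. The assertion follows because two increasing functions of $v$ have nonnegative covariance.

*Proof of Lemma 1.* Put $\rho=\sqrt s\,F_s'(a)/F_s(a)>0$. The second component of $\Psi$ is $(\alpha/F_s(a)^2+\rho^2)^{-1/2}$. It suffices to show that $F_s(a)$ increases and $\rho$ decreases in each of $a$ and $y$.

First fix $y$ and increase $a$. Then $\lambda=\beta\sqrt s$ increases. We have

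$$F_s(a)=\sqrt{2/\pi}\,e^{-y^2/2}\int_0^\infty\tanh(\lambda v)\,e^{-v^2/2}\sinh(vy)\,dv,$$

which increases with $\lambda$. Differentiation in $y$ at fixed $\lambda$ shows that $\rho+y$ is the mean of the increasing function $v\coth(vy)$, with the integrand as weight. For $\lambda'>\lambda$, the ratio $\tanh(\lambda'v)/\tanh(\lambda v)$ decreases with $v$. Hence $\rho$ decreases.

Next fix $a$ and increase $y$, so that $s$ decreases. At $s=0$ we have $F_0''/F_0=-2\beta^2\operatorname{sech}^2\beta x$, which is negative and increasing for $x>0$. By the ratio principle, $F_s''/F_s$ is negative and nondecreasing there. The heat equation gives

$$\partial_sF_s=\tfrac12F_s''<0,\qquad\partial_s(F_s'/F_s)=\tfrac12(F_s''/F_s)'\ge0\qquad(x>0).$$

Thus $F_s(a)$ increases and $\rho$ decreases when $s$ decreases. ∎

*Proof of Lemma 2.* By symmetry, take $c\ge0$, and put $d_*=-m_*'$. The functions $m_*,U_*$ are even, and $\sigma_*,d_*$ are odd. All four are Gaussian smoothings of their values at $s=0$.

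At $s=0$, with $q=\tanh\beta a$ and $\omega=\tanh\beta c$, direct calculation gives

$$m_*=\frac{q(1-\omega^2)}{1-q^2\omega^2},\qquad\sigma_*=\frac{\omega(1-q^2)}{1-q^2\omega^2},$$

$$\frac{U_*}{m_*}=\beta\,\frac{1-q^2}{q}\,\frac{1+q^2\omega^2}{1-q^2\omega^2},\qquad\frac{d_*}{\sigma_*}=2\beta m_* .$$

By the ratio principle, for every $s>0$ the ratio $U_*/m_*$ is nondecreasing on $c>0$, while $d_*/\sigma_*$ is positive and nonincreasing. Since $m_*(0)=F_s(a)$ and $U_*(0)=F_s'(a)$, the first two assertions of (7) follow.

For the third, put $\Gamma(c)=v_*(c)-w(c)^2$. Then $\Gamma(0)=\Gamma(\infty)=0$, and

$$\Gamma'=2\sigma_*U_*\left[\frac1{F_s(a)^2}\,\frac{m_*}{U_*}\,\frac{d_*}{\sigma_*}-1\right].$$

The prefactor is positive and the bracket is nonincreasing. Hence $\Gamma$ first increases and then decreases, so it is nonnegative. ∎
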